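# Short Proofs of the Exact Representor Theory and Global Dual Model for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilton, Gupta, Rana and Venkatesh (2024) state an exact representor theorem for one gradient step of a finite neural network, in terms of a local-extrinsic neural kernel (LeNK). This paper replaces their layer-by-layer tensor calculation with one short induction. Their formula is false as printed, and the induction proves two corrected forms together. With Taylor coefficients it gives the LeNK series, including the terms missing from the original. With secant slopes it gives a finite sum, valid for every activation and step size, which extends to arbitrary topologies. We also prove their other key result, the global dual model, for all Borel activations and with optimal operator norm, using monomial features in place of Hermite features. Counterexamples show why the printed statements need correction.

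## 1 Introduction

Kernels describe wide neural networks both at initialization (Neal, 1996) and during training (Jacot et al., 2018). At finite width and finite learning rate these descriptions are approximate, so it is natural to look for exact identities.

Shilton et al. (2024), cited below as [S], designate two such identities as key results. Their Theorem 1 writes a network as a bilinear product of weight features and data features. Their Theorem 8, the representor theorem of their title, expands the effect of a gradient step over trees labeled by training points. We take Theorem 8 as the main theorem, and treat Theorem 1 as well.

Neither can be proved verbatim, because both are false as printed (Appendix D). We prove the following instead.

1. **Exact representor theory (Theorem 2).** The LeNK expansion holds whenever the Taylor series used to derive it are valid, provided the sum runs over all trees with the correct weights. If secant slopes replace the derivatives at the test input, it holds with no condition on the activations or the step size. The proof is one subtraction and one induction.
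2. **Arbitrary topology (Theorem 3).** The secant form holds on any acyclic graph. An extension beyond layerwise networks is left open in [S].
3. **Global dual model (Theorem 1).** A representation of the form in [S] exists under the original hypotheses and meets any norm bounds that are valid for the original. The feature maps are different, and the proof needs no Hermite transform or tensor products. For completeness, Appendix C verifies the original feature maps under a convergence hypothesis.

No result of [S] is used in our proofs. We make no claim about its local model or its Rademacher bounds.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Scalar functions act on vectors entrywise. We write $\odot$ and $\otimes$ for the Hadamard and Kronecker products, and $\otimes^{\leftrightarrow}$ and $\otimes^{\updownarrow}$ for the Kronecker product taken row by row and column by column. Thus
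$$
(A\otimes B)(a\otimes b)=Aa\otimes Bb,\qquad (A\otimes^{\leftrightarrow}B)(a\otimes b)=Aa\odot Bb. \tag{1}
$$
For a matrix $\Psi$ with rows $\Psi_\iota^{\mathsf T}$ and real sequences $\Phi,g$, put $\langle\Psi,\Phi]_g=\sum_\iota g_\iota\Phi_\iota\Psi_\iota$. As in [S], the metric $g$ may be indefinite and unbounded.

**Summation.** A *nested sum* is, inductively, a finite sum or a convergent series of nested sums. The pairing in [S] must be read in this way, since for the ReLU it is not absolutely convergent. Nested sums commute with linear maps of finite-dimensional spaces. Summing over one index at a time therefore gives
$$
\sum_{\iota_1}\cdots\sum_{\iota_k}u(\iota_1)\odot\cdots\odot u(\iota_k)=\Big(\sum_\iota u(\iota)\Big)^{\odot k}, \tag{2}
$$
where the left side converges whenever $\sum_\iota u(\iota)$ does.

## 2 Setting and Assumptions

A network is an acyclic graph with input node $-1$ and nodes $0,\dots,D-1$ in topological order. Node $j$ has width $H_j$ and a set $P_j$ of predecessors, with $H_{-1}=n$ and $H_{D-1}=m$. Edge $i\to j$ carries an activation $\tau_{ij}:\mathbb R\to\mathbb R$. For a fixed $\gamma\ge0$,
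$$
z_{-1}=x,\qquad h_j=[\tau_{ij}(z_i)]_{i\in P_j},\qquad z_j=W_j^{\mathsf T}h_j+\gamma b_j,\qquad f(x;\Theta)=z_{D-1}.
$$
Here $W_j$ stacks blocks $W_{ij}\in\mathbb R^{H_i\times H_j}$, and $\Theta$ lists all weights and biases. The network is *layerwise* if $P_j=\{j-1\}$ for all $j$, and in that case we drop the index $i$.

The assumptions of [S] are:

1. Inputs lie in $\mathbb X=\{x:\|x\|\le1\}$.
2. Parameters lie in $\mathbb W=\{\Theta:\|W_j\|\le\mu_j,\ \|b_j\|\le\beta_j\text{ for all }j\}$.
3. Activations are measurable, which we take to mean Borel, and square integrable against $e^{-t^2}$.

Theorem 1 does not need the integrability. Theorems 2 and 3 need none of these assumptions.

Given data $(x_l,y_l)$ for $1\le l\le N$, let $\alpha_{j,l}$ be the gradient of the loss $L(f(x_l)-y_l)$ with respect to $z_j(x_l)$, and put $\alpha_l=\alpha_{D-1,l}$. By the chain rule, an unregularized gradient step of size $\eta$ is
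$$
\begin{gathered}
\alpha_{i,l}=\sum_{j:\,i\in P_j}B_{ij,l}\,\alpha_{j,l},\qquad B_{ij,l}=\operatorname{diag}\big(\tau_{ij}'(z_i(x_l))\big)W_{ij},\\
\Delta W_j=-\eta\sum_l h_j(x_l)\,\alpha_{j,l}^{\mathsf T},\qquad \Delta b_j=-\eta\gamma\sum_l\alpha_{j,l}.
\end{gathered} \tag{3}
$$
This is the final assertion of Theorem 8 of [S], with the learning rate displayed. Where $\tau'$ does not exist, any value may be assigned to it, and (3) defines the step.

A superscript $+$ marks a value after the step, and $\Delta$ marks the change. Unmarked quantities are evaluated before the step, at the test input $x$ unless another input is shown. Following Appendix E of [S], put
$$
\Sigma_j(x,x')=\gamma^2+h_j(x)^{\mathsf T}h_j(x').
$$

### 2.1 Related Work: Path Kernels, Slopes and Trees

The construction in [S] develops a Taylor-series model of Shilton et al. (2023), and its Hermite approach is continued in Shilton et al. (2025). The only derivation of the LeNK known to us is Appendix E of [S]. It works through three layers in index notation and leaves the rest to repetition.

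The closest exact alternative is the path kernel of Bell et al. (2023), which builds on Domingos (2020); see also Wang (2026). That argument is also short. It assumes differentiability along the step and produces an integral over intermediate weights. The LeNK is instead a recursion involving only the two endpoints.

Our tools are classical. Exact propagation of differences by slopes is used by Krawczyk and Neumaier (1985), and for neural networks by Shrikumar et al. (2017) and Allen-Zhu et al. (2019). Tree expansions of composite functions are standard (Butcher, 1963), and Muca Cirone et al. (2024) give one for the network function. Expansions of very general functions of two variables into products were studied by Davies (1974). Our contribution is the use of these ideas to shorten and correct the theory of [S].

## 3 Secant and Taylor Representation of Neural Activations

Fix a test input and a step. For an edge $i\to j$, let $S_{ij}$ be the diagonal matrix of secant slopes
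$$
(S_{ij})_{rr}=\frac{\tau_{ij}(z^+_{i,r})-\tau_{ij}(z_{i,r})}{z^+_{i,r}-z_{i,r}},
$$
with the value $\tau_{ij}'(z_{i,r})$ when the denominator vanishes. For every activation,
$$
\tau_{ij}(z_i^+)-\tau_{ij}(z_i)=S_{ij}\,\Delta z_i. \tag{4}
$$

For a layerwise network, a *coefficient system* is a family of diagonal matrices $C_{j,k}$ such that
$$
\Delta h_j=\sum_{k\ge1}\frac1{k!}\,C_{j,k}\,(\Delta z_{j-1})^{\odot k}\qquad(1\le j<D). \tag{5}
$$
We use two such systems.

**Secant coefficients:** $C_{j,1}=S_j$ and $C_{j,k}=0$ for $k\ge2$. By (4), these always satisfy (5).

**Taylor coefficients:** $C_{j,k}=\operatorname{diag}\big(\tau_j^{(k)}(z_{j-1})\big)$. These satisfy (5) for every step if the activations are entire, and for small steps if they are real analytic. The derivation in [S] takes (5) for granted with these coefficients.

## 4 Global Dual Model

Given feature maps $\Psi(\Theta)$ and $\Phi(x)$ and a metric $g$, the operator norm of [S] is
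$$
\|\Psi\|_{\rm He}=\sup_{x\in\mathbb X:\ \Phi(x)\ne0}\frac{\|\langle\Psi,\Phi(x)]_g\|}{\|\Phi(x)\|}.
$$
This is the form used in Appendix B of [S]; the theorem there omits a square in the denominator.

Let $\hat\tau_{ij}(R)=\sup\{\|\tau_{ij}(z)\|:z\in\mathbb R^{H_i},\ \|z\|\le R\}$, which may be infinite, and define
$$
R_{-1}=1,\qquad R_j=\gamma\beta_j+\mu_j\Big(\sum_{i\in P_j}\hat\tau_{ij}(R_i)^2\Big)^{1/2}.
$$
For ReLU and identity activations $\hat\tau(R)=R$, so $R_j$ does not depend on the widths.

**Theorem 1.** *Consider a network of any topology with Borel activations, and let $\phi,\psi>0$. There are a metric $g$ and feature maps $\Psi,\Phi$, on a countable index set, such that for all $x\in\mathbb X$ and $\Theta\in\mathbb W$,*
$$
f(x;\Theta)=\langle\Psi(\Theta),\Phi(x)]_g,\qquad\|\Psi(\Theta)\|\le\psi,\qquad\|\Phi(x)\|=\phi.
$$
*Moreover $\|f(x;\Theta)\|\le\|\Psi(\Theta)\|_{\rm He}\|\Phi(x)\|$, and*
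$$
\|\Psi(\Theta)\|_{\rm He}=\frac1\phi\sup_{x\in\mathbb X}\|f(x;\Theta)\|\le\frac{R_{D-1}}{\phi}. \tag{6}
$$
*No representation of $f$ whose data features have norm at most $\phi$ has a smaller operator norm.*

The proof is in Appendix A. It expands $f$ in monomials and moves all large factors into the metric.

Take $\phi$ and $\psi$ to be the constants of [S]. Then the upper and lower feature bounds of [S] hold. By minimality, so does any operator-norm bound that is valid for the original features.

### 4.1 Implication: Reproducing Kernel Banach Space

If $R_{D-1}<\infty$, the networks lie in the Banach space of bounded functions on $\mathbb X$ with norm $\phi^{-1}\sup_x\|f(x)\|$. Point evaluation is continuous there with constant $\phi$. By (6), a network has norm $\|\Psi(\Theta)\|_{\rm He}$, as in Theorem 2 of [S].

The operator norm controls the pairing with each $\Phi(x)$, but not with linear combinations of these vectors. It therefore does not by itself bound Rademacher complexity, for either choice of features. Indeed, Vardi et al. (2022, Theorem 1) show that spectral bounds alone give no width-independent sample complexity for ReLU networks.

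## 5 Exact Representor Theory

We now turn to the main theorem. Its terms are indexed by trees.

**Definition.** Let $\mathcal T_0=\{1,\dots,N\}$. For $j\ge1$, let $\mathcal T_j$ be the set of sequences $T=(T_1,\dots,T_k)$ with $k\ge1$ and $T_r\in\mathcal T_{j-1}$. We view $T$ as an ordered tree with $|T|$ leaves, each labeled by a training index.

- The weight $T!$ is $1$ on $\mathcal T_0$, and $T!=k!\,T_1!\cdots T_k!$ otherwise.
- The product $\bigotimes_{l\in T}$ runs over the leaf labels from left to right.
- If $|T|=1$, its label is written $l(T)$.
- A sum over $\mathcal T_j$ is nested as $\sum_k\sum_{T_1}\cdots\sum_{T_k}$.

Given a coefficient system, define matrices $K_j(x,T)\in\mathbb R^{H_j\times H_j^{|T|}}$ by $K_0(x,l)=\Sigma_0(x,x_l)I$ and
$$
K_j(x,T)=\mathbf 1_{|T|=1}\,\Sigma_j(x,x_{l(T)})\,I+W_j^{+\mathsf T}C_{j,k}\Big(K_{j-1}(x,T_1)\otimes^{\leftrightarrow}\cdots\otimes^{\leftrightarrow}K_{j-1}(x,T_k)\Big)\bigotimes_{l\in T}B_{j,l}. \tag{7}
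$$
With Taylor coefficients this is the LeNK recursion, with one training-side factor per leaf as in Appendix E of [S].

**Theorem 2.** *Let a layerwise network take the gradient step (3), of any size. For every input $x$ and every coefficient system,*
$$
\Delta f(x)=\sum_{T\in\mathcal T_{D-1}}\frac{(-\eta)^{|T|}}{T!}\,K_{D-1}(x,T)\bigotimes_{l\in T}\alpha_l. \tag{8}
$$
*In particular, for arbitrary activations, the secant coefficients give*
$$
\Delta f(x)=-\eta\sum_{l=1}^N K_{D-1}(x,l)\,\alpha_l,\qquad K_j(x,l)=\Sigma_j(x,x_l)I+W_j^{+\mathsf T}S_j\,K_{j-1}(x,l)\,B_{j,l}, \tag{9}
$$
*where $l$ stands for the one-leaf tree with that label.*

The proof is in Appendix B. It shows that the two sides of (8) obey the same recursion in the depth. We now compare the result with [S].

**Higher-order interactions.** The printed formula sums only over trees with a common fan-out $k_j$ at each level, with weight $1/\prod_jk_j!$. For $D\le2$ it agrees with the Taylor form of (8). In deeper networks it omits the products of differently shaped subtrees that arise when a sum is raised to a power.

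**Kernel warping.** As in [S], updated weights act on the test side of (7) and original weights on the training side. In (9) the slopes also depend on the step, and they absorb all the higher-order terms. At $\eta=0$ the kernel in (9) is the matrix-valued empirical neural tangent kernel.

**Feature maps.** Each $K_j(x,T)$ factors as $F^{\mathsf T}G$, where $F$ does not depend on the leaf labels and $G$ does not depend on $x$. For $\Sigma_jI$ the factors are $I\otimes[\gamma;h_j]$ at the two inputs. Sums are handled by stacking factors, and row-wise products by
$$
(F^{\mathsf T}G)\otimes^{\leftrightarrow}(F'^{\mathsf T}G')=(F\otimes^{\updownarrow}F')^{\mathsf T}(G\otimes G').
$$
The remaining left and right multipliers in (7) are absorbed into $F$ and $G$ respectively.

### 5.1 Application: Arbitrary Topology

The obstacle identified in [S] is that forward and backward paths need not match in a general graph. It disappears if every multiplier is expressed through the output multiplier. Define $J_{j,l}\in\mathbb R^{H_j\times m}$ by
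$$
J_{D-1,l}=I,\qquad J_{i,l}=\sum_{j:\,i\in P_j}B_{ij,l}J_{j,l}.
$$
Then $\alpha_{j,l}=J_{j,l}\alpha_l$ by (3).

**Theorem 3.** *For any topology, activations and step size, the step (3) gives $\Delta f(x)=-\eta\sum_lM_{D-1}(x,l)\,\alpha_l$, where $M_{-1}=0$ and*
$$
M_j(x,l)=\Sigma_j(x,x_l)\,J_{j,l}+\sum_{i\in P_j}W_{ij}^{+\mathsf T}S_{ij}\,M_i(x,l).
$$

The proof is in Appendix B. If some weight blocks are frozen, as the skip connections of a ResNet are, the same proof applies with those blocks of $h_j$ omitted from $\Sigma_j$.

## 6 Conclusions and Future Directions

The exact representor theory follows from the difference of two forward passes and any expansion of the activation increments. Taylor expansions give the corrected LeNK series. Secant slopes give a finite formula that also covers ReLU networks and general topologies. The existence of a global dual model needs only polynomial approximation, because the metric is unrestricted.

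Two questions remain: which activations admit a global model with bounded metric and width-independent feature norms, and when the symmetric part of the Gram matrix in (9) stays positive definite during training.

## A Proof of the Global Dual Model

We use two textbook results. By the Weierstrass theorem, a continuous function on a compact subset of Euclidean space is a uniform limit of polynomials. By the Lebesgue–Hausdorff theorem (Kechris, 1995, Theorem 11.6), the real Borel functions on a metric space form the smallest class that contains the continuous functions and is closed under pointwise limits of sequences. The second result is needed only for discontinuous activations.

**Expansion.** Let $V$ be the set of real functions on the compact set $\mathbb X\times\mathbb W$ that equal an everywhere convergent nested sum of monomials with constant coefficients. Then $V$ is a vector space containing the polynomials. It is closed under pointwise limits, because
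$$
\lim_rv_r=v_0+\sum_{r\ge0}(v_{r+1}-v_r).
$$
Hence $V$ contains every Borel function, including each coordinate of $f$. So
$$
f(x;\Theta)=\sum_\iota c_\iota\,p_\iota(\Theta)\,q_\iota(x)\,e_\iota,
$$
where $p_\iota,q_\iota$ are monomials and each $e_\iota$ is a coordinate vector of $\mathbb R^m$.

**Normalization.** Label the countably many terms by distinct positive integers $\iota$, keeping the nesting. By compactness we may rescale so that $|p_\iota|,|q_\iota|\le1$, adjusting $c_\iota$. Set
$$
\Psi_\iota=\psi\,2^{-\iota}p_\iota e_\iota,\qquad\Phi_\iota=\phi\,2^{-\iota}q_\iota,\qquad g_\iota=\frac{4^\iota c_\iota}{\phi\psi}.
$$
The pairing equals $f$ term by term. Since $\sum_\iota4^{-\iota}<1$, we have $\|\Psi\|\le\psi$ and $\|\Phi\|<\phi$. Append an index $0$ with $\Psi_0=0$ and $g_0=0$, and choose $\Phi_0(x)$ so that $\|\Phi(x)\|=\phi$.

**Operator norm.** The pointwise inequality and the equality in (6) now follow from the definition of $\|\cdot\|_{\rm He}$. Minimality follows too, since decreasing the denominator cannot decrease the ratio. Finally, $\|z_j\|\le\gamma\beta_j+\mu_j\|h_j\|$ gives $\|z_j\|\le R_j$ by induction. ∎

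## B Proof of the Exact Representor Theory

Subtracting the two forward passes and inserting (3) gives
$$
\Delta z_j=\gamma\Delta b_j+\Delta W_j^{\mathsf T}h_j+W_j^{+\mathsf T}\Delta h_j=-\eta\sum_l\Sigma_j(x,x_l)\,\alpha_{j,l}+W_j^{+\mathsf T}\Delta h_j. \tag{10}
$$

**Proof of Theorem 2.** Put
$$
u_j(T)=\frac{(-\eta)^{|T|}}{T!}\,K_j(x,T)\bigotimes_{l\in T}\alpha_{j,l}.
$$
We show that $\sum_{T\in\mathcal T_j}u_j(T)$ converges to $\Delta z_j$. The case $j=D-1$ is (8).

*Base case.* For $j=0$ this is (10), since $\Delta h_0=0$.

*Inductive step.* Apply (1) to (7), using $B_{j,l}\alpha_{j,l}=\alpha_{j-1,l}$. For $T=(T_1,\dots,T_k)$ this gives
$$
u_j(T)=-\eta\,\mathbf 1_{|T|=1}\,\Sigma_j(x,x_{l(T)})\,\alpha_{j,l(T)}+\frac1{k!}W_j^{+\mathsf T}C_{j,k}\big(u_{j-1}(T_1)\odot\cdots\odot u_{j-1}(T_k)\big).
$$
There is exactly one one-leaf tree for each label. Summing with (2) and the inductive hypothesis gives
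$$
\sum_{T\in\mathcal T_j}u_j(T)=-\eta\sum_l\Sigma_j(x,x_l)\,\alpha_{j,l}+W_j^{+\mathsf T}\sum_{k\ge1}\frac1{k!}C_{j,k}(\Delta z_{j-1})^{\odot k}.
$$
By (5) the last series converges to $\Delta h_j$, so by (10) the total is $\Delta z_j$.

For secant coefficients, any tree with a branching vertex has zero kernel. Only one-leaf trees remain, which gives (9). ∎

**Proof of Theorem 3.** By (4) and $\alpha_{j,l}=J_{j,l}\alpha_l$, equation (10) reads
$$
\Delta z_j=-\eta\sum_l\Sigma_j(x,x_l)J_{j,l}\,\alpha_l+\sum_{i\in P_j}W_{ij}^{+\mathsf T}S_{ij}\,\Delta z_i,\qquad\Delta z_{-1}=0.
$$
The vectors $-\eta\sum_lM_j(x,l)\alpha_l$ satisfy the same recursion and initial condition. ∎

## C The Hermite Feature Maps

Theorems 1–3 do not depend on this appendix. It verifies the particular maps in Figure 1 of [S], using a condensed and corrected form of the induction given there.

On each edge, let $a_k$ be the coefficients of $\tau$ in the probabilists' Hermite polynomials, and put
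$$
s(t)=\sum_{k\ge1}|a_k|\sum_{l=1}^k\binom kl t^l.
$$
Assume that $0<s(t)<\infty$ for $t>0$, and that for every real $t$,
$$
\tau(t)=\sum_{k\ge1}a_k\sum_{l=1}^k\binom kl\mathrm{He}_{k-l}(0)\,t^l. \tag{11}
$$
This forces $\tau(0)=0$. When $\gamma>0$, nonzero values $\tau_{ij}(0)$ can first be moved into the bias. Doing so increases $\beta_j$ by at most $\gamma^{-1}\mu_j\big(\sum_iH_i\tau_{ij}(0)^2\big)^{1/2}$.

The identity activation satisfies these assumptions, and so does the ReLU. For the latter, two integrations by parts give $a_k=\mathrm{He}_{k-2}(0)/(\sqrt{2\pi}\,k!)$ for $k\ge2$, so $|a_k|\sqrt{k!}=O(k^{-5/4})$. Cramér's inequality $|\mathrm{He}_k(t)|\le1.09\sqrt{k!}\,e^{t^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17) then gives locally uniform convergence of the Hermite series to the ReLU. Subtracting the value at $0$ gives (11).

Choose $c>0$ on each edge, and put $d=s(c(\gamma^2+1))$ and $p_j=|P_j|$. We suppress the edge index on $a_k,s,c,d$. Start from $\Phi_{-1}=x$, $\Psi_{-1}=I$ and $g_{-1}=\mathbf 1$. The edge maps stack blocks over $1\le l\le k$ and then over $k$, and the node maps stack blocks over $i\in P_j$:
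$$
\begin{aligned}
\Phi_{ij}&=\Big[\operatorname{sgn}(a_k)\sqrt{|a_k|\tbinom kl c^{l}}\;\Phi_i^{\otimes l}\Big], & \Phi_j&=\big[\gamma;\ (p_jd)^{-1/2}\Phi_{ij}\big],\\
\Psi_{ij}&=\Big[\sqrt{|a_k|\tbinom kl c^{-l}}\;\Psi_i^{\otimes^{\updownarrow}l}\Big], & \Psi_j&=\big[b_j^{\mathsf T};\ (p_jd)^{1/2}\Psi_{ij}W_{ij}\big],\\
g_{ij}&=\big[\mathrm{He}_{k-l}(0)\,g_i^{\otimes l}\big], & g_j&=[1;\ g_{ij}].
\end{aligned}
$$
Let $\lambda_{-1}=0$ and $\phi_{-1}=\psi_{-1}=\omega_{-1}=1$. For $j\ge0$ let $\phi_j^2=\gamma^2+1$ and
$$
\lambda_j^2=\gamma^2+\frac1{p_j}\sum_i\frac{s(c\lambda_i^2)}d,\qquad\psi_j^2=\beta_j^2+p_j\mu_j^2\max_i d\,s(\psi_i^2/c),
$$
$$
\omega_j^2=\beta_j^2+p_j\mu_j^2\max_i d\,\omega_{ij}^2,\qquad\omega_{ij}^2=\sup_{\lambda_i\le r\le\phi_i,\ r>0}\frac{\hat\tau_{ij}(r\omega_i)^2}{s(cr^2)}. \tag{12}
$$
These are the constants of [S], with two differences. We take a maximum of products where [S] takes a product of maxima, which can only improve the bound. Also, $\hat\tau(R)$ replaces $\sup_{|t|\le R}|\tau(t)|$; the two agree for the ReLU and the identity.

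**Proposition 4.** *Under these assumptions, at every node,*
$$
z_j=\langle\Psi_j,\Phi_j]_{g_j},\qquad\lambda_j\le\|\Phi_j\|\le\phi_j,\qquad\|\Psi_j\|\le\psi_j,\qquad\|z_j\|\le\omega_j\|\Phi_j\|.
$$

*Proof.* The claims are immediate at the input node. Suppose they hold at each $i\in P_j$.

**Edge case.** By (2), the $l$-th tensor powers pair to $z_i^{\odot l}$. The matrix $\Psi_i^{\otimes^{\updownarrow}l}$ consists of some of the columns of $\Psi_i^{\otimes l}$, so its norm is at most $\|\Psi_i\|^l$. Summing over the blocks and using (11) gives
$$
\langle\Psi_{ij},\Phi_{ij}]_{g_{ij}}=\tau_{ij}(z_i),\qquad\|\Phi_{ij}\|^2=s(c\|\Phi_i\|^2),\qquad\|\Psi_{ij}\|^2\le s(\psi_i^2/c).
$$
Taking $r=\|\Phi_i\|$ in (12) gives $\|\tau_{ij}(z_i)\|\le\omega_{ij}\|\Phi_{ij}\|$. If $r=0$, then $z_i=0$ and this is trivial.

**Node case.** The first three claims follow by stacking, using that $s$ is increasing and that $\sum_i\|W_{ij}v\|^2\le\mu_j^2\|v\|^2$. The edge bound also gives
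$$
\|h_j\|^2\le p_j\max_i(d\,\omega_{ij}^2)\,\big(\|\Phi_j\|^2-\gamma^2\big).
$$
The last claim follows from $\|z_j\|\le\gamma\beta_j+\mu_j\|h_j\|$ and the Cauchy–Schwarz inequality. ∎

## D Counterexamples to the Printed Statements

In D.1 and D.2, take $N=1$, $\gamma=0$, $\tau_0(t)=t$ and squared loss, with the target chosen so that the output gradient is $-1$. Both examples work for arbitrarily small $\eta>0$, so a bound on the step does not exclude them.

### D.1 Theorem 8 omits terms

Take $D=3$, all widths and weights equal to $1$, $\tau_1(t)=\tau_2(t)=t^2$ and $x=x_1=1$. The updated weights are $1+4\eta$, $1+2\eta$ and $1+\eta$. At node $1$, the trees of fan-out one and two contribute
$$
u=10\eta+16\eta^2,\qquad v=16\eta^2(1+2\eta).
$$
Therefore
$$
\Delta f=\eta+(1+\eta)\,(2u+2v+u^2+2uv+v^2).
$$
The term $2uv$ comes from trees whose two subtrees have different fan-outs, and the printed sum excludes these. The four-leaf term is $O(\eta^4)$ whatever its weight, and the other terms agree. The printed sum thus falls short by $320\eta^3+O(\eta^4)$.

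### D.2 Theorem 8 fails for the ReLU

Let $f(x)=w_1\max(w_0^{\mathsf T}x,0)$, with $w_0=(1,0)$, $w_1=1$ and $x_1=(\tfrac12,\tfrac12)$. Then $w_0^+=(1+\tfrac\eta2,\tfrac\eta2)$ and $w_1^+=1+\tfrac\eta2$.

At $x=(-\varepsilon,\tfrac12)$, for small enough $\varepsilon>0$, we have $w_0^{\mathsf T}x<0<w_0^{+\mathsf T}x$, so $\Delta f(x)>0$. However, $\Sigma_1(x,x_1)=0$ and every derivative of the ReLU vanishes at $w_0^{\mathsf T}x$. The printed sum is therefore zero.

### D.3 The features of Theorem 1 need more than finite energy

The activations $t$ and $t+\mathbf 1_{t=1}$ have the same Hermite coefficients and the same value at $0$. Figure 1 of [S] assigns them the same features and metric. Yet the two networks $f(x)=w\tau(x)$ differ at $x=w=1$.

### D.4 The operator-norm constant of Theorem 1 can fail for all features

Take $D=2$, $\tau_0(t)=t$, $\tau_1=\tanh$, $H_0=H$, $\gamma=\mu_0=\mu_1=\beta_1=1$ and $\beta_0=\sqrt H$. The parameters $W_0=0$, $b_0=\mathbf 1$, $W_1=\mathbf 1/\sqrt H$ and $b_1=0$ give $f=\sqrt H\tanh1$.

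In the printed version of (12) for the edge $0\to1$, the numerator is at most $1$ and $r\ge1$. The printed inequalities would then imply
$$
|f|^2\le2\big(1+s(2c)/s(c)\big).
$$
The right side does not depend on $H$, so this is false for large $H$.
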